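# Distributed Source Simulation of Interior Separable States: The Second-Order Rate and the Advantage of Local Squeezing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed source simulation, two parties use a shared classical seed and no communication to prepare $n$ copies of a separable state $\rho$. To first order, the seed size is given by the quantum Wyner common information $C_\rho$. We determine the second order, in trace distance, for every finite-dimensional non-product state in the interior of the separable set. The optimal error with $\exp(nC_\rho+L\sqrt n)$ seed values converges to the value $\mathcal E(L)$ of a game on finitely many classical variables and bosonic modes, at every continuity point of $\mathcal E$. This gives the $\sqrt n$ term for all but countably many errors, and it is the same for uniform and non-uniform seeds. For an explicit family of two-qubit states and every fixed error in $(0,1)$, we then show that receivers who do not entangle their own $n$ outputs need at least order $\sqrt n$ more shared randomness, although the target contains no entanglement.

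## I. Introduction

How much shared randomness do two separated parties need in order to produce a given correlation? Wyner [1] answered this for many copies of a classical distribution, and Hayashi [2] for a separable state $\rho_{AC}$. The rate at vanishing error is the common information
$$C_\rho=\min_{A-X-C} I(AC:X).$$
George, Hsieh and Chitambar [3] developed one-shot bounds aimed at the next order, $\sqrt n$, but could not evaluate them there. They left open the strong converse, the second-order rate, and whether uniform and non-uniform seeds differ at second order.

The difficulty is that, given the seed, each receiver may prepare any state of its $n$ systems. We describe everything such preparations can achieve at the scale $\sqrt n$.

**Brief Summary of Results.** Theorem 1 gives matching achievability and converse bounds for every non-product state in the interior of the separable set. This interior consists of the separable states with some admixture of white noise [4], and it includes all classical sources of full support. The optimal decomposition of $\rho$ need not be unique, and $C_\rho$ need not be differentiable. For these states we obtain the strong converse, and the exact $\sqrt n$ term outside a countable set of errors. Boundary states are not covered.

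In the limit, each receiver can squeeze its own collective fluctuations at no cost in shared randomness. A Gaussian noise coming from products of the two receivers' fluctuations cannot be removed. Theorem 2 shows that, for certain Bell-diagonal targets, every second-order optimal simulator creates entanglement inside a laboratory.

**Contribution in Relation to Previous Work.** Yu and Tan [5] proved the classical strong converse. Shen, Gao and Cheng [6] found the second-order rate of i.i.d. quantum soft covering, which is an upper bound here; Theorem 2 shows that it can be strictly suboptimal. Exact second-order results with an auxiliary variable exist for the classical Gray–Wyner [7] and Wyner–Ziv [8] problems under regularity conditions. For qubit–qudit entanglement cost, Adesso and Fang [9] found a Gaussian second-order term at full rank, and a $\sqrt n$ advantage of joint decompositions for some states of lower rank. We know of no earlier second-order characterization of distributed source simulation for non-classical states.

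Several tools are borrowed. Wyderka et al. [10] measure a random subset of the copies to prove a strong converse for entanglement cost. The norm inequality in Lemma 5 is King's argument [11]. Reducing correlations by conditioning follows [12], and the unavoidable noise is a central limit version of the anti-concentration in [13]. The Fock space limit is a form of quantum local asymptotic normality [14], and a related embedding is used in [15]. Variance bounds for unentangled spins are familiar from spin squeezing [16].

**Structure of Paper.** Section II gives background and Section III states the results. Sections IV and V prove Theorems 1 and 2. Section VI lists open problems.

## II. Technical Background & Notation

**General Notation.** Logarithms are natural, $S$ is the von Neumann entropy, and $\mathsf Q$ is the standard Gaussian upper tail. Throughout, $\rho$ is a fixed non-product state in the interior of the separable states of a finite-dimensional system $AC$. It is therefore invertible, and $C_\rho>0$. "Product" refers to the cut $A^n:C^n$.

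A *simulator* of size $M$ is a state $\sigma=\sum_{m=1}^M q_m\,\alpha_m\otimes\gamma_m$ on $A^nC^n$. Its error is $\frac12\|\sigma-\rho^{\otimes n}\|_1$. Let $\varepsilon_n(L)$ be the least error with $M\le e^{nC_\rho+L\sqrt n}$, and let $M_n(\varepsilon)$ be the least size with error at most $\varepsilon$. A superscript $U$ requires $q$ to be uniform. Up to a factor 2 in the error convention, $\log M_n$ and $\log M_n^U$ are the correlations of formation of [3].

**Common Information and Its Dual.** A *decomposition* of $\rho$ is a probability measure $\pi$ on pairs of states with $\mathbb E_\pi\,\alpha\otimes\gamma=\rho$. Then
$$C_\rho=S(\rho)+G(\rho),\qquad G(\rho)=\min_\pi\mathbb E_\pi[-S(\alpha)-S(\gamma)].$$
We abbreviate $G(\rho)$ to $G$. The function $G(\cdot)$ is convex, so its subdifferential $\mathcal L$ at the interior point $\rho$ is nonempty and compact. It consists of the Hermitian $\Lambda$ with $\operatorname{Tr}\Lambda\rho=G$ and
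$$g_\Lambda(\alpha,\gamma):=-S(\alpha)-S(\gamma)-\operatorname{Tr}\Lambda(\alpha\otimes\gamma)\ge0\quad\text{for all }\alpha,\gamma .$$

Let $V$ be the Hermitian operators on $AC$ modulo the identity. Its dual $V^*$ consists of the traceless Hermitian operators, with $\mu(O)=\operatorname{Tr}\mu O$. The directional derivative of $G(\cdot)$ is
$$h(\mu):=\max_{\Lambda\in\mathcal L}\mu(\Lambda)=\lim_{c\to\infty}c\,[G(\rho+\mu/c)-G]. \tag{1}$$

Given $(\alpha,\gamma)$, split an operator as
$$O=\bar O+O^A+O^C+O^\times, \tag{2}$$
where $\bar O=\operatorname{Tr}O(\alpha\otimes\gamma)$, $O^A=\operatorname{Tr}_C[O(1\otimes\gamma)]-\bar O$, and $O^C$ is defined symmetrically. Terms of different types are orthogonal for the form $\operatorname{Tr}(\alpha\otimes\gamma)OO'$.

For the state $\tau\propto e^{\Lambda^A}$ we have
$$D(\alpha\|\tau)=g_\Lambda(\alpha,\gamma)-g_\Lambda(\tau,\gamma)\le g_\Lambda(\alpha,\gamma). \tag{3}$$
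A decomposition is optimal exactly when $g_\Lambda=0$ on its support. There, by (3), $\alpha$ and $\gamma$ are invertible and
$$\bar\Lambda=-S(\alpha)-S(\gamma),\quad \Lambda^A=\log\alpha+S(\alpha),\quad \Lambda^C=\log\gamma+S(\gamma). \tag{4}$$

**Hybrid Systems.** Let $\omega$ be an antisymmetric form on a finite-dimensional real space, with radical $V_0$ and a chosen complement $V_1$. The Weyl operators $W(O)=e^{iF(O)}$ satisfy $W(O)W(O')=e^{-i\omega(O,O')/2}W(O+O')$. They are functions of a classical variable $x\in V_0^*$, with values in the operators on the bosonic space $\mathcal F$ of $V_1$.

A *state* is a probability law for $x$ together with a density operator for each $x$. It is *normal* if the law has a density, in which case it acts on $\mathcal M=L^\infty(V_0^*,B(\mathcal F))$. We identify a state $\Psi$ with its characteristic function $O\mapsto\Psi(W(O))$. We use two facts from [17].

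- A function $\chi$ is a state if and only if it is continuous, $\chi(0)=1$, and all matrices $[\chi(O_k-O_j)e^{i\omega(O_j,O_k)/2}]_{j,k}$ are positive semidefinite.
- The operators $\int b(O)W(O)\,dO$, with $b$ continuous of compact support, are norm dense in the algebra $\mathcal A$ of continuous, compact-operator-valued functions of $x$ that vanish at infinity.

Hence *weak* convergence of states, meaning pointwise convergence of characteristic functions, implies convergence on $\mathcal A$.

Call a state *sharp* if $\chi=1$ on $V_0$. Conditioning on $x$ writes every state as a mixture of displaced sharp states $e^{i\mu(O)}\xi(O)$. We write $\Psi^v$ for the displacement $e^{iv(O)}\Psi(W(O))$.

**The Gaussian Limit of the Target.** On $V$ take $\omega(O,O')=-i\operatorname{Tr}\rho[O,O']$. The state
$$\Phi(W(O))=e^{-\operatorname{Var}_\rho(O)/2}$$
is a product of a nondegenerate Gaussian law and thermal modes, so it is faithful and normal. Since $\log\rho\in V_0$, the variable $T=F(\log\rho)$ is classical. The $n$-copy counterparts are
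$$F_n(O)=n^{-1/2}\sum_i(O_i-\operatorname{Tr}\rho O),\qquad W_n(O)=e^{iF_n(O)},\qquad T_n=F_n(\log\rho).$$

Regard $\Omega=\rho^{1/2}$ as a Hilbert–Schmidt unit vector. The map
$$(\Omega+\zeta)^{\otimes n}\mapsto\bigoplus_k\binom nk^{1/2}\zeta^{\otimes k},\qquad \zeta\perp\Omega,$$
embeds the symmetric subspace isometrically in the Fock space over $\Omega^\perp$. If $\sqrt n\,\zeta_n\to\zeta$, the images converge in norm to the exponential vector of $\zeta$.

Take $\operatorname{Tr}\rho O=0$. Acting on these tensor powers shows that left and right multiplication by $W_n(O)$ converge strongly to the Fock Weyl operators of $iO\Omega$ and $i\Omega O$. The real spaces $\{O\Omega\}$ and $\{\Omega O\}$ each span $\Omega^\perp$ over $\mathbb C$, so the vacuum is cyclic for both Weyl algebras. The left one is thus $\mathcal M$, in the GNS representation of $\Phi$.

The two real spaces are symplectically orthogonal, and a dimension count makes them symplectic complements. Araki's duality theorem [18] says that such complements generate mutual commutants. Also, every normal state is a vector state when there is a cyclic and separating vector. We obtain:

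**(F)** An operator commuting with all right Weyl operators lies in $\mathcal M$. Every normal state is a norm limit of vector states obtained by applying finite linear combinations of right Weyl operators to the vacuum.

## III. Main Results and Summary of Technical Barriers

### A. The Second-Order Rate

For an optimal decomposition $\pi$, define on $V$
$$\omega^A_\pi(O,O')=-i\,\mathbb E_\pi\operatorname{Tr}\alpha[O^A,O'^A],\qquad N_\pi(O)=\mathbb E_\pi\operatorname{Tr}(\alpha\otimes\gamma)(O^\times)^2,$$
and define $\omega^C_\pi$ likewise. By (4), $\mathcal L$ lies in the radicals of $\omega_\pi^A$ and $\omega_\pi^C$.

**Definition.** A *strategy* $\theta=(\pi,\mu,\xi_A,\xi_C)$ consists of an optimal decomposition $\pi$, a shift $\mu\in V^*$, and sharp states $\xi_A,\xi_C$ for $\omega^A_\pi,\omega_\pi^C$. Its output is
$$\Psi_\theta(W(O))=e^{i\mu(O)}\,\xi_A(O)\,\xi_C(O)\,e^{-N_\pi(O)/2}. \tag{5}$$
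A *test* is an element $Y\in\mathcal A$ with $0\le Y\le1$. Put
$$\Psi^L_\theta(Y)=\Psi_\theta\big(Y\,\mathbf 1\{T\ge h(\mu)-L\}\big),\qquad 
\mathcal E(L)=\sup_Y\inf_\theta\big[\Phi(Y)-\Psi_\theta^L(Y)\big]. \tag{6}$$

By (2), $e^{-N_\pi/2}$ is a Gaussian state for $\omega-\omega_\pi^A-\omega_\pi^C$. So (5) is a state for $\omega$, by the Schur product theorem. The indicator in (6) keeps the part of the output that a seed of the allowed size can cover.

Any norm-continuous function $0\le Y(x)\le1$ can also serve as a test. Indeed, for $P$ in an approximate unit of $\mathcal A$, the test $Y^{1/2}PY^{1/2}\le Y$ has nearly the same value under $\Phi$. We call this *cutting down* $Y$.

**Theorem 1.** *Let $\rho$ be a non-product state in the interior of the separable set. For every real $L$,*
$$\mathcal E(L+)\le\liminf_n\varepsilon_n(L)\le\limsup_n\varepsilon^U_n(L)\le\mathcal E(L-). \tag{7}$$
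*The function $\mathcal E$ is nonincreasing, with limits $1$ at $-\infty$ and $0$ at $+\infty$. It is continuous if $h(v)<v(\log\rho)$ for some $v$, that is, if the common information has a negative directional derivative at $\rho$.*

*For $\varepsilon\in(0,1)$ let $L_-(\varepsilon)=\inf\{L:\mathcal E(L)\le\varepsilon\}$ and $L_+(\varepsilon)=\sup\{L:\mathcal E(L)\ge\varepsilon\}$. Then*
$$nC_\rho+L_-\sqrt n-o(\sqrt n)\le\log M_n(\varepsilon)\le\log M_n^U(\varepsilon)\le nC_\rho+L_+\sqrt n+o(\sqrt n).$$
*Both coefficients are finite, and they coincide for all but countably many $\varepsilon$.*

### B. Entanglement Within a Laboratory

Call a simulator *copy-separable* if each $\alpha_m$ and $\gamma_m$ is a mixture of tensor products over the $n$ copies. This includes i.i.d. and constant-composition soft-covering codes, with arbitrary private randomness. Let $M_n^{\rm sep}(\varepsilon)$ be the least size in this class.

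With $P_1,P_2,P_3$ the Pauli matrices, consider
$$\rho=\tfrac14\Big(1+\sum_j x_jP_j\otimes P_j\Big),\qquad x_1=x_2>0,\quad x_3>0,\quad r^2:=\sum_jx_j<1 .$$
These are interior separable states. Put $d_j=r^{-1}\operatorname{artanh}r-\frac14\operatorname{Tr}[(P_j\otimes P_j)\log\rho]$.

**Theorem 2.** *Suppose that such a state satisfies*
$$2x_1x_3(d_1-d_3)^2>(1-r^2)\max_jd_j^2. \tag{8}$$
*Then for every $\varepsilon\in(0,1)$,*
$$\liminf_n\ n^{-1/2}\big[\log M_n^{\rm sep}(\varepsilon)-\log M^U_n(\varepsilon)\big]>0 .$$

For example, $x=(0.1,0.1,0.79)$ gives $d_1\approx2.080$ and $d_3\approx1.343$. The two sides of (8) are then about $0.086$ and $0.043$.

**Technical Difficulties.** The converse measures $\delta n$ copies to bring the others close to independence. Dimension counting would lose order $\delta n$ in entropy, whereas Lemma 5 loses only order $\sqrt{\delta n}$. The remaining copies still have total correlation up to order $\sqrt n$, and Lemma 6 proves a central limit theorem in that regime. Achievability has a different obstacle: convergence of characteristic functions does not control trace distance. Lemmas 3 and 4 use preparations whose averages are finite linear combinations of tensor powers, for which it does.

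## IV. Derivation of the Second-Order Rate

### A. Achievability

Call a sequence of Hermitian operators *regular* if $Z_n=\sum_{j=1}^Jc_{j,n}X_{j,n}^{\otimes n}$, where $J$ is fixed, $\operatorname{Tr}X_{j,n}=1$, and both $c_{j,n}$ and $\sqrt n(X_{j,n}-\rho)$ converge. The $X_{j,n}$ need not be Hermitian.

**Lemma 3.** *A regular sequence has a normal limit functional $\Psi$, given by $\Psi(W(O))=\lim\operatorname{Tr}Z_nW_n(O)$.*

*Let $0\le Y_n\le 1$ be permutation invariant. There are a subsequence and $Y\in\mathcal M$, $0\le Y\le1$, such that for every regular sequence and every $t\in(-\infty,\infty]$,*
$$\operatorname{Tr}Y_n\Pi_nZ_n\Pi_n\to\Psi(Y\mathbf 1\{T<t\}),\qquad \Pi_n=\mathbf 1\{T_n<t\}.$$

*Proof.* We have $\operatorname{Tr}Y_nX^{\otimes n}=\langle\Omega^{\otimes n},Y_n(X\rho^{-1/2})^{\otimes n}\rangle$. For $X=X_{j,n}$ both vectors converge in Fock space, which gives the first claim.

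Let $Y$ be a weak operator limit of left multiplication by $Y_n$. Each $Y_n$ commutes with right multiplication by $W_n(O)$, which converges strongly together with its adjoint. So $Y\in\mathcal M$ by (F). Finally, $e^{iuT_n}\to e^{iuT}$ strongly, and $T$ has no eigenvalues because $\rho$ is not maximally mixed. Thus $\Pi_n$ converges strongly to the central projection $\mathbf 1\{T<t\}$. ∎

Call a pair $(\Psi,s)$, with $\Psi$ a normal state, *$\eta$-realizable* if there are a regular sequence $Z_n$ with limit $\Psi$ and random product states $\sigma$ on $A^nC^n$ such that
$$\limsup_n\|\mathbb E\sigma-Z_n\|_1\le\eta,\qquad \mathbb E\|\sigma\|_\infty=O(e^{nG+s\sqrt n}).$$

**Lemma 4.** *For every strategy $\theta$ and $\eta>0$ there are normal states $\Psi_k$ converging weakly to $\Psi_\theta$ such that $(\Psi_k^v,\,h(\mu+v)+\eta)$ is $\eta$-realizable for all $k$ and all $v\in V^*$.*

*Proof. Step 1: squeezing.* By Carathéodory's theorem, we may take $\pi$ supported on finitely many pairs $(\alpha_w,\gamma_w)$ without changing $\omega_\pi^A,\omega_\pi^C,N_\pi$.

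Let $V_A$ be the space of Hermitian families $K=(K_w)$ with $\operatorname{Tr}\alpha_wK_w=0$, equipped with the form $-i\mathbb E_\pi\operatorname{Tr}\alpha_w[K_w,K'_w]$. Define $V_C$ likewise. Let $V_W$ be the centered real functions of $w$, with the zero form. The space $V$ maps into these three spaces by $O\mapsto O^A$, $O^C$ and $O^W:=\bar O-\operatorname{Tr}\rho O$.

The sharp state $\xi_A$ descends to the image of $V$ in $V_A$. Write this image as $U_1\oplus U_0$, with $U_0$ its radical. The symplectic complement of $U_1$ in $V_A$ has a basis of canonical pairs and classical coordinates in which $U_0$ is spanned by some positions and some classical coordinates. Take a normal centered Gaussian state on this complement with variance $1/k$ in those coordinates. Tensor it with $\xi_A$ on $U_1$. At $O^A$, the characteristic functions of these normal states converge to $\xi_A(O)$.

By (F), applied to the $\alpha_w$, we may replace these states by vector states $\xi'_A$ generated by finite combinations of right Weyl operators. Let $b_j$ be the coefficients and $K^j\in V_A$ the arguments. Choose $\xi'_C$ in the same way. On $V_W$, choose $\xi_W'\to1$, with density relative to the Gaussian limit law given by the squared modulus of a trigonometric polynomial.

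*Step 2: the ensemble.* Take $c$ large and a finitely supported optimal decomposition $\pi'$ of $\rho+\mu/c$, with new labels. Extend all families by zero on the new labels. Draw $w^n$ i.i.d. from $(1-c/\sqrt n)\pi+(c/\sqrt n)\pi'$, and set
$$\alpha_{w^n}=\bigotimes_i\alpha_{w_i},\qquad B=\sum_jb_j\bigotimes_ie^{iK^j_{w_i}/\sqrt n},\qquad \tilde\alpha=\alpha_{w^n}^{1/2}BB^\dagger\alpha_{w^n}^{1/2}.$$
Define $\tilde\gamma$ and a scalar weight $f(w^n)\ge 0$ in the same way from $\xi'_C$ and $\xi_W'$. Put $Z_n=\mathbb E[f\,\tilde\alpha\otimes\tilde\gamma]$.

Expanding the finite sums writes $Z_n$ as a combination of powers $X_n^{\otimes n}$, where $\sqrt n(X_n-\rho)$ and $n(\operatorname{Tr}X_n-1)$ converge. So $Z_n$ is regular.

For $\operatorname{Tr}\rho O=0$, expand $\operatorname{Tr}X_ne^{iO/\sqrt n}$ to order $1/n$. Centering and (2) remove the $n^{-1/2}$ term and all mixed terms. The coefficient of $1/n$ is $i\mu(O)-N_\pi(O)/2$, plus one term for each of $W,A,C$. The $A$ term is the $1/n$ coefficient of
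$$\mathbb E_\pi\operatorname{Tr}\big[\alpha_w^{1/2}e^{iK_w^j/\sqrt n}e^{-iK_w^l/\sqrt n}\alpha_w^{1/2}e^{iO_w^A/\sqrt n}\big].$$
Its exponential is the corresponding Fock matrix element, and the same holds for $W$ and $C$. Hence $Z_n$ has limit
$$e^{i\mu(O)}\,\xi'_W(O^W)\,\xi'_A(O^A)\,\xi'_C(O^C)\,e^{-N_\pi(O)/2}.$$
These are the states $\Psi_k$.

*Step 3: the cost.* Fix $\Lambda\in\mathcal L$. On the support, write $\log(\alpha_{w^n}\otimes\gamma_{w^n})=nG+\sqrt n(I_W+I_A+I_C)$. Here $I_A=n^{-1/2}\sum_i(\log\alpha_{w_i}+S(\alpha_{w_i}))$, $I_C$ is analogous, and $I_W$ depends only on $w^n$.

By (4), the old labels contribute the normalized sums of $\Lambda^W,\Lambda^A,\Lambda^C$. The expansion of Step 2 shows that their limit laws in the weighted ensemble have characteristic functions $\xi'_W(u\Lambda^W)$, $\xi_A'(u\Lambda^A)$ and $\xi'_C(u\Lambda^C)$. These laws concentrate at zero as $k\to\infty$.

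The new labels contribute $o(1)$ in probability to $I_A$ and $I_C$, and $c[G(\rho+\mu/c)-G]+o(1)$ to $I_W$. This holds in the i.i.d. ensemble by Chebyshev's inequality. It carries over because the weighted ensemble is at most a constant multiple of the i.i.d. one.

By (1), for large $k$ and $c$ the events $I_A\le\eta/3$, $I_C\le\eta/3$ and $I_W\le h(\mu)+\eta/3$ have limiting probability as close to one as we wish. Project onto them and normalize. The states remain product, and the gentle measurement lemma bounds the change in the average by $\eta$. Before normalization each operator has norm $O(e^{nG+(h(\mu)+\eta)\sqrt n})$, which gives the same bound on $\mathbb E\|\sigma\|_\infty$.

The required size of $k$ does not depend on $\mu$, so the argument also applies to $\mu+v$. ∎

**Proof of the upper bound in (7).** Let $\bar\varepsilon=\limsup\varepsilon_n^U(L)$ and $L''<L'<L$. Take finitely many $\eta$-realizable pairs $(\Psi_j,s_j)$ with probabilities $q_j$. Sample $M=\lfloor e^{nC_\rho+L\sqrt n}\rfloor$ states independently from the mixed ensemble.

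For a sample $\sigma$ of type $j$, put $\Pi=\mathbf 1\{T_n<s_j-L'\}$ and $P=1-\Pi$. Then
$$\sigma\ge\sigma-\Pi\sigma\Pi=P\sigma+(P\sigma\Pi)^\dagger .$$
For $X=P\sigma$ or $X=P\sigma\Pi$, the definition of realizability gives
$$\mathbb E\|(\rho^{\otimes n})^{-1/2}X\|_2^2=O(e^{nC_\rho+L'\sqrt n})=o(M).$$
Since $\|\cdot\|_1\le\|(\rho^{\otimes n})^{-1/2}\,\cdot\,\|_2$, the sample mean of $X$ is within $o(1)$ of $\mathbb EX$ in expected trace norm. Therefore
$$\varepsilon_n^U(L)\le\operatorname{Tr}\big(\rho^{\otimes n}-\mathbb E[\sigma-\Pi\sigma\Pi]\big)_++o(1).$$

Replace each ensemble average by its regular sequence, at a cost of $2\eta$. The projector onto the positive part is then permutation invariant, and Lemma 3 gives
$$\bar\varepsilon-2\eta\le\max_{Y\in\mathcal M,\,0\le Y\le1}\Big[\Phi(Y)-\sum_jq_j\Psi_j(Y\mathbf 1\{T\ge s_j-L'\})\Big].$$
The set of $Y$ is convex and weak-* compact. The payoff is affine in each argument and weak-* continuous in $Y$. By the minimax theorem, a single $Y$ satisfies
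$$\Phi(Y)-\Psi(Y\mathbf 1\{T\ge s-L'\})\ge\bar\varepsilon-2\eta \tag{9}$$
for all $\eta$-realizable pairs.

Apply (9) to the pairs of Lemma 4, with $v$ shifting only the classical variable $x$. Average over $v$ with a smooth density supported in $|v|\le\eta$. Each shift moves the threshold by $O(\eta)$. Averaging replaces $Y$ by a norm-continuous function of $x$ and changes $\Phi(Y)$ by $O(\eta)$. Cutting down gives a test $Y'$, independent of $\theta$ and $k$, with
$$\Phi(Y')-\Psi_k\big(Y'\mathbf 1\{T\ge h(\mu)-L'+O(\eta)\}\big)\ge\bar\varepsilon-O(\eta).$$

For small $\eta$, a continuous function of $T$ lies between this indicator and $\mathbf 1\{T\ge h(\mu)-L''\}$. Letting $k\to\infty$ gives $\Phi(Y')-\Psi_\theta^{L''}(Y')\ge\bar\varepsilon-O(\eta)$ for every $\theta$. Hence $\mathcal E(L'')\ge\bar\varepsilon$. ∎

### B. Converse

Fix POVMs $\{E_x\}$ on $A$ and $\{E'_z\}$ on $C$ whose elements form bases of the operator spaces. Let $(X_i,Z_i)$ be the outcomes on copy $i$. Let $\hat O(x,z)$ be the coefficients of $O$ in the basis $E_x\otimes E_z'$. Then $\hat 1=1$ and
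$$\operatorname{Tr}\sigma\bigotimes_iO_i=\mathbb E\prod_i\hat O_i(X_i,Z_i).$$
Define the random vector $\hat F_n\in V^*$ by $\hat F_n(O)=n^{-1/2}\sum_i(\hat O(X_i,Z_i)-\operatorname{Tr}\rho O)$.

For $\beta\in(0,1)$ put $s_\beta(\sigma)=\beta^{-1}\log\|\sigma\|_{1/(1-\beta)}$. This is minus a Rényi entropy, so $-S(\sigma)\le s_\beta(\sigma)\le\log\|\sigma\|_\infty$.

**Lemma 5.** *Let $\Lambda\in\mathcal L$. Measure $k$ copies of a product state $\sigma$, and let $\sigma'$ be the conditional state of the others. Then, with $c=\|\hat\Lambda\|_\infty^2/2$,*
$$\mathbb E\exp\Big(\beta s_\beta(\sigma')+\beta\sum_{i\le k}\hat\Lambda(X_i,Z_i)\Big)\le\exp\big(\beta s_\beta(\sigma)+ck\beta^2\big).$$

*Proof.* Since $\sigma'$ is again a product, it suffices to treat $k=1$. Write $\sigma=\alpha\otimes\gamma$, $p=1/(1-\beta)$, $q=1/\beta$, and $\alpha_x=\operatorname{Tr}_{A_1}E_x\alpha$. We first show that, for $u_x\ge0$,
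$$\sum_xu_x\|\alpha_x\|_p\le\|\alpha\|_p\Big\|\sum_xu_xE_x\Big\|_q. \tag{10}$$

Choose $Y_x\ge0$ with $\|Y_x\|_q=1$ and $\operatorname{Tr}\alpha_xY_x=\|\alpha_x\|_p$. Let $R$ be the block row with entries $(u_xE_x)^{1/2}$, and let $Y=\bigoplus_x1\otimes Y_x$. The left side of (10) equals $\operatorname{Tr}\alpha(R\otimes1)Y(R\otimes1)^\dagger$. The Lieb–Thirring inequality gives
$$\operatorname{Tr}\big[(R\otimes1)Y(R\otimes1)^\dagger\big]^q\le\operatorname{Tr}\big[((R^\dagger R)^q\otimes1)Y^q\big]=\operatorname{Tr}(RR^\dagger)^q .$$
Hölder's inequality now proves (10).

By norm duality, (10) allows us to replace $\|\alpha_x\|_p/\|\alpha\|_p$ in the sum by $\operatorname{Tr}E_x\tau/\|\tau\|_p$ for some single-copy state $\tau$. Do this for both parties, obtaining states $\tau,\tau'$ with
$$\sum_{x,z}e^{\beta\hat\Lambda(x,z)}\frac{\|\alpha_x\|_p\|\gamma_z\|_p}{\|\alpha\|_p\|\gamma\|_p}\le\frac{\mathbb E_{\tau\otimes\tau'}e^{\beta\hat\Lambda}}{\|\tau\otimes\tau'\|_p}\le e^{c\beta^2}.$$
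The last step uses Hoeffding's lemma and $\operatorname{Tr}\Lambda(\tau\otimes\tau')\le-S(\tau\otimes\tau')\le s_\beta(\tau\otimes\tau')$. ∎

For a product state $\sigma=\alpha\otimes\gamma$ with single-copy marginals $\alpha_i,\gamma_i$, the definitions give
$$\sum_ig_\Lambda(\alpha_i,\gamma_i)+D\Big(\sigma\,\Big\|\bigotimes_i\alpha_i\otimes\gamma_i\Big)=-S(\sigma)-nG-\sqrt n\,\mathbb E\hat F_n(\Lambda). \tag{11}$$

**Lemma 6.** *Let $\sigma_n$ be states with $\mathbb E|\hat F_n|^2=O(1)$.*

*(a) Along a subsequence there is a state $\Psi$ such that $\operatorname{Tr}\sigma_nW_n(O_1)\cdots W_n(O_\ell)\to\Psi(W(O_1)\cdots W(O_\ell))$ for all $O_1,\dots,O_\ell$.*

*(b) Suppose also that $\sigma_n$ is a product, $\beta_n\sqrt n\to\lambda\in(0,\infty)$, and*
$$s_{\beta_n}(\sigma_n)\le nG+(s+o(1))\sqrt n,\qquad\sum_{i\ne j}I(X_iZ_i:X_jZ_j)=O(\sqrt n).$$
*Then $\Psi=\int\Psi_\theta\,d\nu(\theta)$ for a probability measure $\nu$ on strategies with $\int e^{\lambda h(\mu)}d\nu\le e^{\lambda s}$.*

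*Proof.* Let $O_{i,l}$ be uniformly bounded Hermitian operators on copy $i$, and put $O_i=\sum_lO_{i,l}$. Taylor expansion on each copy gives
$$\operatorname{Tr}\sigma\prod_le^{in^{-1/2}\sum_iO_{i,l}}=\mathbb E\exp\Big(\frac i{\sqrt n}\sum_i\hat O_i+\frac1{2n}\sum_i\Big[\hat O_i^2-\widehat{O_i^2}-\sum_{l<l'}\widehat{[O_{i,l},O_{i,l'}]}\Big]\Big)+o(1). \tag{12}$$

In (a), the operators do not depend on $i$. The moment bound makes the second sum converge in probability to its mean under $\rho$. Choose a subsequence on which $\hat F_n$ converges in law. The limits in (12) are then continuous and obey the Weyl relations for $\omega$. Positivity passes to the limit, which proves (a).

We prove (b) in four steps.

*Step 1: the decomposition.* Write $\sigma_n=\alpha\otimes\gamma$. The right side of (11) is $O(\sqrt n)$ for every $\Lambda\in\mathcal L$. Along a subsequence,
$$\mu_n=n^{-1/2}\sum_i(\alpha_i\otimes\gamma_i-\rho)\to\mu_0,$$
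and the empirical measure of the pairs $(\alpha_i,\gamma_i)$ converges to some $\pi$. This measure has mean $\rho$ and $\mathbb E_\pi g_\Lambda=0$, so it is optimal.

Pinsker's inequality and Cauchy–Schwarz give, for arbitrary functions $u_i$,
$$\operatorname{Var}\Big(\sum_iu_i(X_i,Z_i)\Big)\le O(n^{1/4})\sum_i\|u_i\|_\infty^2. \tag{13}$$
So the second sum in (12) may be replaced by its mean even when the operators depend on $i$.

Apply (2) on copy $i$ using $(\alpha_i,\gamma_i)$. This splits $\hat F_n=\mu_n+\hat U_A+\hat U_C+\hat U_\times$. Since $X^n$ and $Z^n$ are independent, the three random terms are centered and uncorrelated. Each therefore has bounded second moment.

By (12), along a subsequence, $\operatorname{Tr}\alpha\exp(in^{-1/2}\sum_iO_i^A)$ converges to a state $\chi_A(O)$ for $\omega_\pi^A$. Similarly we obtain $\chi_C$.

*Step 2: the cross term is independent Gaussian noise.* Fix $O$, and regard $\phi_i=\widehat{O_i^\times}$ as a matrix indexed by $x,z$. It has mean zero in each argument under the marginal laws $p_i,p_i'$ of $X_i,Z_i$. Let $\hat N=\lim n^{-1}\sum_i\mathbb E\phi_i^2$.

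Reweight the laws of $X^n$ and $Z^n$ separately by arbitrary functions with values in $[1,3]$, and normalize. By (11) and data processing, the original laws have relative entropy $O(\sqrt n)$ from $\prod p_i$ and $\prod p'_i$. The reweighted laws do too, because $\mathbb E_P\log^+(P/P')\le D(P\|P')+1$.

Under the reweighted laws, let $p_i+m_i$ and $p_i'+m_i'$ be the conditional laws of $X_i$ and $Z_i$ given their pasts. The chain rule and Pinsker's inequality give
$$\sum_i\mathbb E\big(|m_i|^2+|m_i'|^2\big)=O(\sqrt n). \tag{14}$$

The sum of the conditional means of $\phi_i(X_i,Z_i)$ is $\sum_im_i^{\mathsf T}\phi_im_i'$. Condition on $Z^n$ and put $u_i=\phi_im_i'$, which has mean zero under $p_i$. This sum then differs from $\sum_iu_i(X_i)$ by a martingale with increments $O(|m_i'|)$. By (13), (14) and the bound on the weights, its second moment is $O(n^{3/4})=o(n)$.

By (14), the average conditional variance of $\phi_i(X_i,Z_i)$ tends to $\hat N$ in probability. A martingale with increments $O(n^{-1/2})$ whose summed conditional variances tend in probability to $\hat N$ converges in law to $\mathcal N(0,\hat N)$ [19]. Thus $\hat U_\times(O)$ has this limit under every such reweighting.

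Each of $e^{i\hat U_A(O)}$ and $e^{i\hat U_C(O)}$ is a fixed linear combination of the admissible weights $1$, $2+\cos$ and $2+\sin$. Hence
$$\mathbb Ee^{i\hat F_n(O)}=e^{i\mu_0(O)}\,\mathbb Ee^{i\hat U_A(O)}\,\mathbb Ee^{i\hat U_C(O)}\,e^{-\hat N/2}+o(1).$$
Use (12) with $O_i=O-\bar O_i$. Both second moments there split according to (2), so
$$\Psi(W(O))=e^{i\mu_0(O)}\chi_A(O)\chi_C(O)e^{-N_\pi(O)/2}.$$
Decompose $\chi_A$ and $\chi_C$ into sharp states with independent random displacements $\mu_A,\mu_C$. This gives $\nu$, with $\mu=\mu_0+\mu_A+\mu_C$.

*Step 3: reduction to one $\Lambda$.* For $\Lambda\in\mathcal L$, let $g_i=g_\Lambda(\alpha_i,\gamma_i)$ and $\tau_i\propto e^{\Lambda_i^A}$. The eigenvalues of $\tau_i$ are uniformly bounded below, and (3) gives $\|\alpha_i-\tau_i\|_1^2\le2g_i$.

Comparing two elements $\Lambda,\Lambda'$ of $\mathcal L$ therefore gives $\sum_i\|\Lambda_i^A-\Lambda_i'^A\|^2=O(\sqrt n)$. By (12) and (13), $\mu_A(\Lambda-\Lambda')=0$ almost surely, and likewise for $\mu_C$. Choose $\Lambda$ attaining $h(\mu_0)$. Then $h(\mu)=\mu(\Lambda)$ almost surely.

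*Step 4: the cost.* Put $\tau_i'=(\alpha_i+\tau_i)/2$ and $K_i=\log\tau_i'-\operatorname{Tr}\alpha_i\log\tau_i'$. Then $\|K_i-\Lambda_i^A\|^2=O(g_i)$. By (12) and (13), the law of $n^{-1/2}\sum_iK_i$ in the state $\alpha$ converges to that of $\mu_A(\Lambda)$.

Hölder's inequality gives $\operatorname{Tr}\alpha(\bigotimes_i\tau_i')^\beta\le e^{\beta s_\beta(\alpha)}$. Convexity and (3) give $D(\alpha_i\|\tau_i')\le g_i/2$. Together these yield
$$\operatorname{Tr}\alpha\,e^{\beta\sum_iK_i}\le\exp\beta\Big[s_\beta(\alpha)+\sum_i\big(S(\alpha_i)+g_i/2\big)\Big].$$
Multiply by the corresponding bound for $\gamma$. By the definition of $g_i$, the right side becomes $\exp\beta[s_\beta(\sigma_n)-nG-\sqrt n\,\mu_n(\Lambda)]$. Take $\beta=\beta_n$. Fatou's lemma gives $\int e^{\lambda\mu(\Lambda)}d\nu\le e^{\lambda s}$. ∎

The next proposition with $\kappa=0$ is the lower bound in (7). The extra term is needed only for Theorem 2.

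**Proposition 7.** *For infinitely many $n$, let $\sigma^{(n)}$ be a simulator of size at most $e^{nC_\rho+L\sqrt n}$ and error $e_n$. Fix $L'>L$, a test $Y$, $H\in V$, $R\in\mathbb R$ and $\kappa\in[0,1]$. Suppose that the marginal on any set $I$ of at least $n/2$ copies gives $\{F_{|I|}(H)\ge R\}$ probability at least $p-o(1)$, uniformly in $I$. Then*
$$\liminf e_n\ge\Phi(Y)+\kappa p-\Gamma,\qquad \Gamma=\max\Big\{\kappa,\ \sup_\theta\big[\Psi_\theta^{L'}(Y)+\kappa\Psi_\theta(F(H)\ge R)\big]\Big\}.$$

*Proof. Step 1: preparation.* By density, assume $Y=B^\dagger B$ with $B=\int b(O)W(O)\,dO$ and $\|B\|\le1$. Put
$$B_n=\int b(O)W_n(O)\,dO,\qquad \tilde B_n=B_n\min\{1,(B_n^\dagger B_n)^{-1/2}\}.$$
Then $\|\tilde B_n\|\le1$. Along any sequence converging as in Lemma 6(a), the moments of $B_n^\dagger B_n$ converge to those of $Y$, whose spectrum lies in $[0,1]$. So $\|(\tilde B_n-B_n)\sigma_n^{1/2}\|_2\to0$.

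Every state is a mixture of normalized projectors onto its top eigenvectors. Grouping their ranks dyadically refines the simulator to $\sum_mq_m\sigma_m$, with $O(n^2)$ times as many product terms and
$$\operatorname{rank}(\sigma_m)\,\|\sigma_m\|_\infty\le4 .$$
Define $s_m$ by $\log\|\sigma_m\|_\infty=nG+s_m\sqrt n$.

Put $\eta=(L'-L)/4$. Take $K$ large, then $\delta$ small, and set $k_0=\lceil\delta n\rceil$ and $\beta=k_0^{-1/2}$. Order the copies uniformly at random. Choose $k$ uniformly in $\{k_0,\dots,2k_0-1\}$, and let $n'=n-k$.

Let $\mathcal T$ be the event that the outcomes on the first $k$ copies satisfy $|\hat F_{k_0}|,|\hat F_k|\le K$. Write $E_{\mathcal T}$ for its POVM element. Under the target, $\mathcal T$ has probability $1-O(K^{-2})$.

*Step 2: removing what the seed cannot cover.* Fix the order and $k$. On the last $n'$ copies put
$$\Pi_m=\mathbf 1\{T_{n'}<t_m\},\qquad t_m=(s_m-L-\eta)\sqrt{n/n'}.$$
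Let $\mathbf B=E_{\mathcal T}^{1/2}\otimes\tilde B_{n'}$, and let $P$ project onto the span of the ranges of all $\Pi_m\mathbf B\sigma_m$. We claim that
$$\operatorname{Tr}P\,\mathbf B\rho^{\otimes n}\mathbf B^\dagger\le O(\delta/\eta^2)+o(1). \tag{15}$$

Remove from $\rho^{\otimes k}$ its eigenvalues above $e^{-kS(\rho)+\eta\sqrt n/2}$. By Chebyshev's inequality this costs $O(\delta/\eta^2)$. Conjugate the remainder by $E_{\mathcal T}^{1/2}$ and call it $\tau$.

The $\Pi_m$ are nested. Gram–Schmidt orthogonalization in order of increasing $t_m$ gives a basis of the range of $P$ with at most $\operatorname{rank}\sigma_m$ vectors assigned to $m$, each in the range of $\Pi_m$. Thus
$$\operatorname{Tr}P(\tau\otimes\rho^{\otimes n'})\le\sum_m\operatorname{rank}(\sigma_m)\,e^{-nS(\rho)+(s_m-L-\eta/2)\sqrt n}=O(n^2e^{-\eta\sqrt n/2}).$$

So $P'=\operatorname{Tr}_{1\dots k}[P(\tau\otimes1)]$ satisfies $0\le P'\le1$ and $\operatorname{Tr}P'\rho^{\otimes n'}\to0$. For $\rho_O=W_{n'}(O)\rho^{\otimes n'}W_{n'}(O)^\dagger$, Cauchy–Schwarz gives
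$$(\operatorname{Tr}P'\rho_O)^2\le\operatorname{Tr}[P'\rho^{\otimes n'}]\,\operatorname{Tr}[\rho_O^2(\rho^{\otimes n'})^{-1}].$$
The last factor is $(1+O(1/n'))^{n'}$, uniformly for $O$ in the support of $b$. Integrating over $O$ and using Step 1 proves (15).

Now apply the test $\mathbf B^\dagger(1-P)\mathbf B$, and note that $(1-P)\Pi_m\mathbf B\sigma_m=0$. Draw $m$ from $q$, measure the first $k$ copies of $\sigma_m$, and let $\sigma'$ be the conditional state of the rest. Averaging also over the order and $k$, we obtain
$$e_n\ge\Phi(Y)+\kappa p-\mathbb E\,\Xi-O(K^{-2}+\delta/\eta^2)-o(1), \tag{16}$$
where
$$\Xi=\mathbf 1_{\mathcal T}\operatorname{Tr}\sigma'\tilde B_{n'}^\dagger(1-\Pi_m)\tilde B_{n'}+\kappa\operatorname{Tr}\sigma'\mathbf 1\{F_{n'}(H)\ge R\}.$$

*Step 3: the conditional states.* We show that, outside an event of probability $O(1/K)$, either $\mathcal T$ fails or $\sigma'$ satisfies
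$$\mathbb E|\hat F_{n'}|^2\le c_1,\qquad s_\beta(\sigma')\le n'G+(s_m+\eta)\sqrt n,\qquad \sum_{i\ne j}I(X_iZ_i:X_jZ_j)\le c_1(1+|s_m|)\sqrt n, \tag{17}$$
where $c_1$ does not depend on $n$ or $m$.

For the first bound, imagine measuring all copies. Given the outcomes, the first $k$ are a sample without replacement. Hence $\mathbb E|\hat F_{n'}-\sqrt{n'/k}\,\hat F_k|^2=O(1/\delta)$, and Markov's inequality applies to the conditional expectation.

For the second bound, use Lemma 5 and Markov's inequality. Except with probability $e^{-K}$, on $\mathcal T$,
$$s_\beta(\sigma')\le\log\|\sigma_m\|_\infty-kG+O(K\sqrt{k_0}).$$
This suffices when $K\sqrt\delta$ is small compared with $\eta$.

Both bounds also hold after only $k_0$ measurements. Condition on a history of length $k_0$ where they hold. By (11), the remaining outcomes have total correlation $\Delta=O((1+|s_m|)\sqrt n)$.

List these outcomes in their random order as $\zeta_1,\zeta_2,\dots$. Let $J_l=I(\zeta_l:\zeta_{<l})$, conditioned on the order. By symmetry,
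$$J_{l+2}-J_{l+1}=I(\zeta_{l+1}:\zeta_{l+2}\mid\zeta_{\le l})\ge0,\qquad \sum_lJ_l=\Delta .$$
The first $k_0$ increments therefore sum to at most $\Delta/(n-2k_0)$. Averaging over $k$, the expected sum of pairwise mutual informations is $O(\Delta/\delta)$. Markov's inequality gives the third bound.

*Step 4: the limit.* If $\mathcal T$ fails, then $\Xi\le\kappa$. Otherwise, consider any sequence of states satisfying (17). Pass to a subsequence on which Lemma 6(a) applies, $n'/n$ converges, and $s_m$ converges in $[-\infty,\infty]$. The limit $-\infty$ is excluded by (11).

By Lévy's continuity theorem, the measures $\operatorname{Tr}\sigma'B_{n'}^\dagger\mathbf 1\{T_{n'}\in\cdot\}B_{n'}$ converge weakly to $\Psi(Y\mathbf 1\{T\in\cdot\})$. So if $s_m\to\infty$, then $\limsup\Xi\le\kappa$.

Otherwise Lemma 6(b) applies, with $s=\lim(s_m+\eta)\sqrt{n/n'}$ and $\lambda\ge(2\delta)^{-1/2}$. For small $\delta$, the limit $t$ of $t_m$ satisfies $t\ge s-L-3\eta$. Hence $t\ge h(\mu)-L'$ unless $h(\mu)>s+\eta$, an event of $\nu$-probability at most $e^{-\lambda\eta}$. The portmanteau theorem for closed half-lines gives
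$$\limsup\Xi\le\Gamma+e^{-\eta/\sqrt{2\delta}}.$$

The sequence was arbitrary, so this bound is uniform over (17). Insert it in (16), and let $n\to\infty$, then $\delta\to0$, then $K\to\infty$. ∎

### C. Completing the Proof of Theorem 1

Monotonicity is clear from (6).

For the limit at $+\infty$, split $\operatorname{Var}_\rho$ using (2) and decompose the Gaussian factors into displaced sharp states. This writes $\Phi=\int\Psi_\theta\,d\nu$. Hence $\mathcal E(L)\le\int\Psi_\theta(T<h(\mu)-L)\,d\nu\to0$.

For the limit at $-\infty$, fix $\Lambda\in\mathcal L$. Use $Y=f(T)f(-F(\Lambda))$, where $f$ decreases continuously from $1$ to $0$ on $[a-1,a]$. For large $a$, $\Phi(Y)$ is close to one. If $\Psi^L_\theta(Y)>0$, then $\mu(\Lambda)\le h(\mu)\le a+L$. Under $\Psi_\theta$, the observable $F(\Lambda)$ is Gaussian with mean $\mu(\Lambda)$ and uniformly bounded variance. Thus $\sup_\theta\Psi_\theta^L(Y)\to0$ as $L\to-\infty$.

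For continuity, scale $v$ so that $h(v)-v(\log\rho)=-1$. Displacing strategies by $av$, with $a>0$, and using the subadditivity of $h$ gives
$$\mathcal E(L)\le\mathcal E(L+a)+\|\Phi^{av}-\Phi\|.$$
The last term tends to zero with $a$.

The bounds on $M_n$ follow from (7). Finally, $L_-(\varepsilon)<L_+(\varepsilon)$ only if $\mathcal E=\varepsilon$ on an interval, which happens for at most countably many $\varepsilon$. ∎

## V. On Entanglement Within a Laboratory

We now prove Theorem 2.

*Step 1: the optimal decompositions.* A qubit with Bloch vector $a$ has $-S=\psi(|a|^2)-\log2$, where $\psi(y)=\sum_{k\ge1}y^k/(2k(2k-1))$ is strictly convex. Put $\lambda_0=2\psi'(r^2)=r^{-1}\operatorname{artanh}r$. Then
$$\psi(|a|^2)+\psi(|c|^2)\ge2\psi(r^2)+\lambda_0(a\cdot c-r^2),$$
with equality exactly when $a=c$ and $|a|=r$.

Consider the compact group generated by $e^{i\varphi P_3}\otimes e^{i\varphi P_3}$ and $P_1\otimes P_1$. Its invariant elements in $V$ form the plane
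$$V_e=\operatorname{span}\{P_1\otimes P_1+P_2\otimes P_2,\ P_3\otimes P_3\}.$$
The uniform measure $\pi_*$ on the orbit of $a=c=(\sqrt{x_1},\sqrt{x_2},\sqrt{x_3})$ decomposes $\rho$. So it is optimal, and $\Lambda=\lambda_0\sum_jP_j\otimes P_j+\text{const}$ lies in $\mathcal L$.

The states $\gamma$ in this orbit span the operators on $C$. By (4), it follows that $\mathcal L=\{\Lambda\}$. Put $H=\sum_jd_jP_j\otimes P_j$, which equals $\Lambda-\log\rho$ in $V$. By (8), $H\ne0$, so $\mathcal E$ is continuous.

*Step 2: reduction to the plane.* For $O=\sum_jo_jP_j\otimes P_j\in V_e$ and any optimal $\pi$, (2) gives
$$N_\pi(O)=N_*(O)+\operatorname{Var}_\pi(\bar O),\qquad N_*(O)=\operatorname{Tr}\rho O^2-2\sum_jo_j^2x_j+\Big(\sum_jo_jx_j\Big)^2. \tag{18}$$
The variance vanishes for $\pi_*$. The form $N_*$ is positive definite on $V_e$, since no nonzero element of $V_e$ is a sum of local operators.

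The plane $V_e$ is classical for $\omega$ and contains $\log\rho$. It also contains $\Lambda$, so $\omega^A_\pi$ and $\omega_\pi^C$ restrict to zero on it. By (18), every $\Psi_\theta$ restricts on $V_e$ to a mixture of Gaussian laws $\mathcal N(\mu',N_*)$ with $\mu'(\Lambda)=h(\mu)$.

Conversely, let $V_\perp$ be the kernel of group averaging. It is orthogonal to $V_e$ for every invariant bilinear form, so $\Phi=\Phi_e\otimes\Phi_\perp$. Split $\operatorname{Var}_\rho$ on $V_\perp$ by (2), using $\pi_*$. This exhibits $\mathcal N(\mu',N_*)\otimes\Phi_\perp$ as a mixture of strategies with $h(\mu)=\mu'(\Lambda)$. Averaging any test over $\Phi_\perp$ therefore shows that
$$\mathcal E(L)=\sup_y\,[\Phi(y)-m_L(y)],\qquad m_L(y)=\sup_{\mu\in V_e^*}\mathbb E_{\mathcal N(\mu,N_*)}\big[y\,\mathbf 1\{T\ge\mu(\Lambda)-L\}\big], \tag{19}$$
where $y:V_e^*\to[0,1]$ is continuous.

*Step 3: unentangled copies have a heavier tail.* Consider a copy-separable simulator with error at most $\varepsilon$. Its marginal on $n'\ge n/2$ copies is a mixture of products of $2n'$ pure qubit states, and is within $\varepsilon$ of $\rho^{\otimes n'}$.

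Test whether $|\hat F_{n'}|$ is below a large constant. Chebyshev's inequality shows that the components with $|\mathbb E\hat F_{n'}|\le c_2$ have total weight at least $(1-\varepsilon)/2$, for a constant $c_2=c_2(\varepsilon)$.

For unit Bloch vectors,
$$\Big(\sum_jd_ja_jc_j\Big)^2\le\sum_jd_j^2\,\frac{a_j^2+c_j^2}2 .$$
In each of the components above, the averages of $(a_j^2+c_j^2)/2$ over the copies are at least $x_j-o(1)$ and sum to one. So the variance of $F_{n'}(H)$ is at least $v_{\rm sep}-o(1)$, where
$$v_{\rm sep}=\operatorname{Tr}\rho H^2-\sum_jd_j^2x_j-(1-r^2)\max_jd_j^2 .$$
Moreover,
$$\sum_jd_j^2x_j-\Big(\sum_jd_jx_j\Big)^2\ge\sum_{j<l}x_jx_l(d_j-d_l)^2=2x_1x_3(d_1-d_3)^2 .$$
Thus (8) and (18) give $v_{\rm sep}>N_*(H)$. By the Berry–Esseen theorem, the hypothesis of Proposition 7 holds for every $R\ge0$ with
$$p=\tfrac{1-\varepsilon}2\,\mathsf Q\big((R+R_0)/\sqrt{v_{\rm sep}}\big),$$
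where $R_0$ depends only on $\rho$ and $\varepsilon$.

*Step 4: the gap.* Let $L=L_+(\varepsilon)$, so that $\mathcal E(L)=\varepsilon$. Given $0<\eta\le\varepsilon/2$, continuity provides $L'\in(L,L+1]$ and $y$ with
$$\Phi(y)-m_{L'}(y)\ge\varepsilon-\eta .$$

We first bound $m_{L'}(y)$ below. Fix a disc whose complement has $\Phi_e$-measure at most $\varepsilon/4$. Fix $\mu$ with $\mu(\Lambda)$ so negative that the indicator in (19) equals one on the disc. There the density of $\mathcal N(\mu,N_*)$ is at least a constant multiple of that of $\Phi_e$. Since $\Phi(y)\ge\varepsilon/2$, we get $m_{L'}(y)\ge2\kappa$ for some $\kappa>0$ independent of $\eta$, $L'$ and $y$.

Choose $u_0$ so that $\mu(H)>u_0$ forces $\{T\ge\mu(\Lambda)-L-1\}$ to have probability at most $\kappa$ under $\mathcal N(\mu,N_*)$. For such $\mu$, the bracket in the definition of $\Gamma$ is at most $2\kappa\le m_{L'}(y)$. For the other $\mu$, the Gaussian tail of $F(H)$ can be bounded directly. By Step 2,
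$$\Gamma\le m_{L'}(y)+\kappa\,\mathsf Q\big((R-u_0)/\sqrt{N_*(H)}\big).$$

Let $L<L''<L'$. Suppose that copy-separable simulators with error at most $\varepsilon$ and size at most $e^{nC_\rho+L''\sqrt n}$ exist for infinitely many $n$. Cutting down $y$ and applying Proposition 7 gives
$$\eta\ge\kappa\Big[\frac{1-\varepsilon}2\,\mathsf Q\Big(\frac{R+R_0}{\sqrt{v_{\rm sep}}}\Big)-\mathsf Q\Big(\frac{R-u_0}{\sqrt{N_*(H)}}\Big)\Big].$$
Since $v_{\rm sep}>N_*(H)$, the right side is positive for large $R$, and it does not depend on $\eta$. Choosing $\eta$ smaller than it gives a contradiction.

Hence $\log M_n^{\rm sep}(\varepsilon)>nC_\rho+L''\sqrt n$ for all large $n$. Theorem 1 gives $\log M^U_n(\varepsilon)\le nC_\rho+L\sqrt n+o(\sqrt n)$, which completes the proof. ∎

## VI. Conclusion and Open Problems

For non-product interior separable states, the second-order cost of distributed source simulation is determined by the game (6). For the states of Theorem 2, it cannot be attained without entanglement among one receiver's own outputs.

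Three questions are not settled here. First, the proofs use a nonempty compact set of dual optimizers and an invertible target, so they do not extend as they stand to the boundary of the separable set. Second, we have not shown that $\mathcal E$ is strictly decreasing where it lies in $(0,1)$; this would remove the countable exceptional set in Theorem 1. Third, (6) is a variational formula, and we have no closed form even for the planar case (19).
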